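# Approximation algorithms for constrained allocation problems: Beyond $1-1/e$ for submodular players with a matroid or knapsack constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

*Feige and Vondrák showed that the Configuration LP can be rounded with a ratio better than $1-1/e$ in two cases: submodular utilities without constraints, and linear utilities with one knapsack constraint per player. Each case needed its own argument.*

*We prove one theorem that contains both. Suppose every player has a monotone submodular utility and one constraint of her own, either an arbitrary matroid or a knapsack. Then any fractional solution can be rounded in polynomial time with expected ratio $1-1/e+\epsilon$, for a very small absolute constant $\epsilon>0$. This gives an approximation algorithm when players can answer demand queries over their feasible sets. For linear utilities and two matroids per player no demand oracle is needed, which improves the factor $1-1/e$ for maximum-weight partial Latin squares.*

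*The earlier result for submodular utilities grew out of an improvement for two players. We show that this two-player improvement disappears under matroid constraints.*

## 1 Introduction

**Allocation problems.** A set $I$ of $m$ items is to be divided among $n$ players. Player $i$ has a monotone submodular utility $f_i:2^I\to\mathbb R_+$ with $f_i(\emptyset)=0$, and a family $\mathcal I_i$ of feasible sets. We seek disjoint sets $S_i\in\mathcal I_i$ that maximize the welfare $\sum_i f_i(S_i)$.

- **Submodular Welfare (*SMW*).** All sets are feasible.
- **Generalized Assignment (*GAP*).** Each $f_i$ is linear, and each $\mathcal I_i$ is a *knapsack* $\{S: s_i(S)\le 1\}$, with nonnegative item sizes that may depend on the player.
- **Constrained Submodular Welfare (*CSMW*).** Each $\mathcal I_i$ is a knapsack or the family of independent sets of a matroid. Both kinds may occur in one instance.

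Utilities are given by value oracles and matroids by independence oracles. A *demand oracle* for player $i$ takes nonnegative item prices and returns a set in $\mathcal I_i$ that maximizes utility minus price.

**Previous work.** The valuations $\max\{f_i(T):T\subseteq S,\ T\in\mathcal I_i\}$ are fractionally subadditive. For such valuations the Configuration LP can be rounded with ratio $1-1/e$ [2, 4], and no better constant holds for the whole class [1, 4]. Fleischer, Goemans, Mirrokni and Sviridenko [8] obtained the same ratio for *GAP* and other separable assignment problems. With polynomially many value queries alone, $1-1/e$ cannot be improved even for *SMW* [12].

Feige and Vondrák [5, 6] obtained $1-1/e+\epsilon$ for *SMW* with demand queries, and for *GAP*. Their *SMW* algorithm splices two sampled sets, which can violate a constraint. Their *GAP* algorithm uses the linearity of both values and sizes. Wu and Liu [14] recently raised the ratio for *SMW* to $0.64443$, while exceeding $1-1/(2e)$ requires exponential communication [3]. We know of no improvement on $1-1/e$ for *CSMW*.

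**Our results.**

**Theorem 1.** *There are an absolute constant $\epsilon>0$ and a randomized polynomial-time algorithm with the following property. Given a CSMW instance and an explicitly listed feasible solution of its Configuration LP, of value $LP$, the algorithm finds a feasible allocation of expected welfare at least $(1-1/e+\epsilon)LP$.*

**Corollary 2.** *There is a randomized polynomial-time $(1-1/e+\epsilon)$-approximation for*

1. *CSMW with demand oracles;*
2. *allocation with nonnegative linear utilities, where each player must receive a common independent set of two matroids of her own.*

Part 2 includes the maximum-weight partial Latin square problem. There the players are symbols, the items are cells, each symbol occupies a matching, and each (symbol, cell) pair has a nonnegative weight. The best previous ratio we know for arbitrary weights is $1-1/e$, due to Kawase, Roy and Sanpui [11], following [8, 10].

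Our contribution is the range of problems for which $1-1/e$ can be exceeded. Our $\epsilon$ is much smaller even than the one for *GAP* in [5], so we do not improve the known constants for *SMW* or *GAP*. We leave open the optimal ratio, and the case of a submodular utility with several constraints.

**Exchanges between late groups.** Independent rounding leaves items unclaimed, and there are two natural ways to use them. A player can add unclaimed items from a second sample, or she can replace part of her first sample by part of the second. For *SMW*, the failure of the first move implies the success of the second [5, 14]. For *CSMW*, the constraint can block the first move while the utility makes the second worthless (Section 2.1).

We therefore serve the players in many small groups and make exchanges only between the last two. These groups have already lost most of their first samples, so mixing costs them less. We measure the cost by two supermodular functions, one for the utility and one for the constraint. If unclaimed items cannot be added, then about half of the available cost is spent on blocking them. What remains is too little to block both a full exchange and a randomly thinned one.

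## 2 The Configuration LP

The relaxation is

$$\max\sum_i\sum_{S\in\mathcal I_i}x_{i,S}f_i(S)\quad\text{s.t.}\quad \sum_{S}x_{i,S}=1\ \ \forall i,\qquad \sum_i\sum_{S\ni j}x_{i,S}\le1\ \ \forall j,\qquad x\ge0 .$$

Demand oracles separate its dual, so they yield an optimal solution of polynomial support [1]. Thus Theorem 1 implies part 1 of Corollary 2.

For part 2, let $f_i$ be the weighted rank function of the player's first matroid, and let $\mathcal I_i$ be her second matroid. A demand query is then a weighted matroid intersection problem. After rounding, she keeps a maximum-weight subset that is independent in the first matroid.

### 2.1 An integrality gap

For two players with fractionally subadditive valuations the LP can be rounded with ratio $3/4$, and for two unconstrained submodular players one can do better [4, 5]. A partition matroid removes this advantage.

**Example for CSMW, integrality gap $3/4$.** Arrange four items in rows $\{a,b\},\{c,d\}$ and columns $\{a,c\},\{b,d\}$. Player 1 may take at most one item from each column, and has the monotone submodular utility

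$$f_1(S)=4-(2-|S\cap\{a,b\}|)(2-|S\cap\{c,d\}|).$$

A singleton is worth 2, a diagonal 3, and a row 4. Player 2 is defined with rows and columns interchanged.

Give each row to player 1, and each column to player 2, with weight $1/2$. This has value 8. In an integral solution, either some player has at most one item or both players have diagonals. The welfare is at most 6 in both cases.

### 2.2 Bids and fair rounding

A *bid* of player $i$ is a set $S\in\mathcal I_i$ with weights $w_j\ge0$ such that $f_i(X)\ge w(X)$ for all $X\subseteq S$. Number the items $1,\dots,m$. Every feasible set becomes a bid with $w(S)=f_i(S)$ if we put $w_j=f_i(S\cap[j])-f_i(S\cap[j-1])$. Deleting items from a bid leaves a bid.

From now on a fractional solution is a distribution over bids $S_i$ for each player, with $\sum_i p_{ij}\le1$ for $p_{ij}=\Pr[j\in S_i]$. Its value $LP$ is the total expected weight.

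We use two known tools. The first is *Fair Contention Resolution* [5, Lemma 1]. If players request an item independently with probabilities $p_i$, an efficient rule awards it so that each player, conditioned on requesting, wins with probability

$$\frac{1-\prod_i(1-p_i)}{\lambda}\ \ge\ \frac{1-e^{-\lambda}}{\lambda},\qquad \lambda=\sum_ip_i. \tag{1}$$

The second is a standard sampling inequality (compare [5, Lemma 3]).

**Lemma 3.** *Let $R$ be a random subset of a finite set $E$ that contains each element with probability $r$, with arbitrary dependence. If $\varphi$ is submodular, then*

$$\mathbb E\varphi(R)\ge r\varphi(E)+(1-r)\varphi(\emptyset).$$

*If $\varphi$ is also monotone, it suffices that the probabilities are at least $r$. If $\varphi$ is supermodular, the reverse inequality holds for probabilities equal to $r$.*

*Proof.* Order $E$. Submodularity gives $\varphi(R)-\varphi(\emptyset)\ge\sum_{j\in R}(\varphi([j])-\varphi([j-1]))$. Take expectations. For the last statement, negate $\varphi$. ∎

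### 2.3 Unbalanced fractional solutions

Call a solution *$\eta$-balanced* if $p_{ij}\le\eta$ for all $i,j$. The following reduction is from [5].

**Lemma 4.** *Let $0<\eta<1$. Either independent sampling with Fair Contention Resolution has expected welfare at least $(1-1/e+\eta^3/(2e))LP$, or deleting some items leaves an $\eta$-balanced solution of value at least $(1-\eta)LP$.*

*Proof.* The winning probability in (1) is always at least $1-1/e$. Since $(1-p)e^p\le1-p^2/2$, it is at least $1-1/e+\eta^2/(2e)$ for an item with some $p_{ij}>\eta$. If such items carry weight at least $\eta LP$, the first alternative holds. Otherwise delete them. ∎

### 2.4 Heavy items

Rounding a fractional knapsack loses one item, so we next deal with solutions in which single items matter. In each nonempty bid $S$, fix an item $\mathrm{top}(S)$ of largest weight. Let $H$ be the expected weight of the top item, summed over the players.

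**Lemma 5.** *Let $0<\theta\le1$ and $\eta\le\theta/40$. An $\eta$-balanced solution with $H\ge\theta LP$ can be rounded in polynomial time with expected ratio at least $1-1/e+\theta^4/(4\cdot10^6)-4\eta$.*

*Proof.* Let $u_j(t)=\sum_i\Pr[j\in S_i\text{ with weight}>t]\le 1$, so that $LP=\sum_j\int_0^\infty u_j\,dt$. Put $\Delta=\sum_j\int_0^\infty u_j(1-u_j)\,dt$.

Sample bids independently and give each item to its highest bidder, as in [2, 8]. The expected welfare is at least

$$\sum_j\int_0^\infty(1-e^{-u_j})\,dt\ \ge\ (1-1/e)LP+\frac{\Delta}{2e}.$$

The inequality holds because $1-e^{-u}-(1-1/e)u-u(1-u)/(2e)$ is concave on $[0,1]$ and vanishes at both ends. We may therefore assume $\Delta\le\theta LP/8$.

Let $\nu_j=\sum_i\Pr[\mathrm{top}(S_i)=j]$, and call $j$ *popular* if $\nu_j\ge\theta/8$. Item $j$ contributes at most $\int\min(u_j,\nu_j)\,dt$ to $H$. Considering $u\ge1/2$ and $u<1/2$ separately shows that $\min(u,\nu)\le2\nu u+2u(1-u)$. So unpopular items contribute at most $\theta LP/4+2\Delta$, and popular items contribute at least $\theta LP/2$.

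Now make each player *late* independently with probability $\alpha=\theta^2/4000$, and *early* otherwise.

- Early players sample one bid each and apply Fair Contention Resolution. Let $F$ be the set of items that none of them requests.
- Each late player samples two bids $(S,w),(S',w')$ and selects the one with more weight in $F$. She receives its items in $F$, except those in a sample of another late player.

Given that a player is early, the expected early load of an item is at most $1-\alpha+\eta$. The function $(1-e^{-\lambda})/\lambda$ is convex, decreasing and 1-Lipschitz. Hence early players collect at least $(1-e^{-(1-\alpha)}-\eta)LP$.

Condition on player $i$ being late. For $l\ne i$, let $T_l$ be the bid of $l$ if she is early, and $\emptyset$ otherwise. The $T_l$ are independent, and every item $k$ satisfies

$$\Pr[k\in F]=\prod_{l\ne i}(1-(1-\alpha)p_{lk})\ge e^{-(1-\alpha)}-\eta\ge1/3.$$

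Put $\Phi_i=w(S\cap F)-w'(S'\cap F)$. The selected weight exceeds the average of the two weights by $|\Phi_i|/2$.

To bound $\mathbb E|\Phi_i|$, fix $S\neq\emptyset$ and $S'$. Let $j=\mathrm{top}(S)$, and let $\mathcal E$ be the event that some $T_l$ has top item $j$. Write

$$a_l=\Pr[\mathrm{top}(T_l)=j],\qquad b_{lk}=\Pr[\mathrm{top}(T_l)=j,\ k\in T_l].$$

Conditioning on $k\in F$ keeps the $T_l$ independent. It changes $a_l$ to $(a_l-b_{lk})/\Pr[k\notin T_l]$, which lies between $a_l-b_{lk}$ and $(1+2\eta)a_l$. The expression $\Pr[\mathcal E]=1-\prod_l(1-a_l)$ is increasing and 1-Lipschitz in each $a_l$. Therefore

$$C_k:=\Pr[k\in F]\big(\Pr[\mathcal E]-\Pr[\mathcal E\mid k\in F]\big)\quad\text{satisfies}\quad-2\eta\le C_k\le\sum_lb_{lk}.$$

Also $C_j\ge\Pr[\mathcal E]/3$, since $\mathcal E$ excludes $j\in F$. It follows that

$$\begin{aligned}\mathbb E|\Phi_i|&\ge\mathbb E\big[(\Pr[\mathcal E]-1_{\mathcal E})\Phi_i\big]=\sum_{k\in S}w_kC_k-\sum_{k\in S'}w'_kC_k\\&\ge\tfrac13w_j\Pr[\mathcal E]-2\eta\, w(S)-\sum_{k\in S'}w'_k\sum_lb_{lk}.\end{aligned}$$

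Each item is the top of $S$ with probability at most $\eta$. So the average of $\sum_lb_{lk}$ over $S$ is at most $\eta\sum_l\Pr[k\in T_l]\le\eta$. For popular $j$ we have $\Pr[\mathcal E]\ge1-e^{-(\nu_j-\eta)/2}\ge\theta/40$. Averaging over $S,S'$ and summing over players gives

$$\sum_i\mathbb E|\Phi_i|\ge(\theta^2/240-3\eta)LP.$$

An item lies in a sample of another late player with probability at most $2\alpha$. Such collisions cost player $i$ at most $4\alpha$ times her share of $LP$. The overall ratio is thus at least

$$1-(1-\alpha)e^{-(1-\alpha)}+\alpha(\theta^2/480-4\alpha)-4\eta.$$

Since $(1-\alpha)e^\alpha\le1$, the lemma follows. ∎

## 3 Combining two samples

Throughout Sections 3 and 4 the solution is $\eta$-balanced. We fix

$$M=10^4,\quad K=100,\quad N=M-1-K,\quad\beta=1-e^{-1/M},\quad\delta=\frac{\beta^2}{400},\quad\kappa=\frac{\delta^4}{10^9},$$

and write $q_t=(1-\beta)^t$. Note that $q_t\ge1/e$ for $t\le M$.

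### 3.1 Groups

Assign the players independently and uniformly to $M$ groups, and let $\gamma=\eta^{1/3}$. The load $\lambda_{gj}=\sum_{i\in g}p_{ij}$ of group $g$ on item $j$ has mean at most $1/M$ and variance at most $\eta/M$.

Delete $j$ from all bids if some $\lambda_{gj}$ exceeds $(1+\gamma)/M$. By Chebyshev's inequality and a union bound, this has probability at most $M^2\gamma$. So the remaining value $LP'$ satisfies

$$\mathbb E\,LP'\ge(1-M^2\gamma)LP. \tag{2}$$

Now fix the groups. A *draw* of group $g$ is produced as follows.

1. The members sample bids independently and apply Fair Contention Resolution among themselves.
2. By (1), each request succeeds with probability at least $\rho=M\beta/(1+\gamma)$. Discard awards at random to make this probability exactly $\rho$.
3. Item $j$ is now held by a member with probability $\lambda_{gj}\rho\le\beta$. Let $U$ consist of the held items, together with unowned items added at random so that $\Pr[j\in U]=\beta$ for every $j\in I$.

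The members' reduced bids are disjoint subsets of $U$. The expected weight of a draw, averaged over the groups, is

$$V=\rho LP'/M=\beta LP'/(1+\gamma). \tag{3}$$

Each group makes two independent draws, with sets $U,U'$ and reduced bids $S_i,S_i'$. We then delete the items of $U$ from the second bids $S'_i$, leaving the set $U'$ itself unchanged. All bids of the group are now pairwise disjoint.

Let $w$ and $w'$ be the weights of the first and second bids, extended by zero to $I$. Let $h$ be the sum over members of the largest weight in $S_i'$. For a uniformly random group,

$$\mathbb E\,w(I)=V,\qquad\mathbb E\,w'(I)=(1-\beta)V,\qquad\bar h:=\mathbb Eh\le H/M.$$

### 3.2 Interference

Fix a group and its two draws. Suppose it may use its first bids within $X\subseteq I$ and its second bids within $Y\subseteq I$. The next lemma bounds how much of $w(X)+w'(Y)$ is lost. We regard the pair $(X,Y)$ as a subset of two disjoint copies of $I$.

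**Lemma 6.** *There are monotone supermodular functions $J_1(X,Y)$ and $J_2(X,Y)$ such that:*

1. *$J_a(X,\emptyset)=J_a(\emptyset,Y)=0$, and adding $j$ to $Y$ increases $J_a$ by at most $w'_j$.*
2. *Put $G_a(X,Y)=w'(Y)-J_a(X,Y)$. Given $X$ and $Y$, one can find in polynomial time a set $Y^\circ\subseteq Y$ with $w'(Y^\circ)\ge G_2(X,Y)-h$, such that the sets $(S_i\cap X)\cup(S_i'\cap Y^\circ)$ are feasible and have total utility at least $w(X)+G_1(X,Y^\circ)$.*

*Proof.* All statements are preserved by summing over members. So consider one member, with utility $f$ and bids $S,S'$, and assume $X\subseteq S$ and $Y\subseteq S'$. Define

$$J_1(X,Y)=\max_{X'\subseteq X,\ Y'\subseteq Y}\big[w(X')+w'(Y')-f(X'\cup Y')\big].$$

The bracket is supermodular. Taking the union and intersection of two maximizers shows that $J_1$ is supermodular too, and it is clearly monotone. Property 1 follows from the definition of a bid and the monotonicity of $f$. For every $Y^\circ\subseteq Y$ we have $f(X\cup Y^\circ)\ge w(X)+G_1(X,Y^\circ)$.

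For a matroid with rank function $r$, define

$$J_2(X,Y)=\int_0^\infty\big(|X|+|Y_t|-r(X\cup Y_t)\big)\,dt,\qquad Y_t=\{j\in Y:w'_j>t\}.$$

For a knapsack with sizes $s$, define

$$J_2(X,Y)=\int_0^\infty\max\{0,\ s(X)+s(Y_t)-1\}\,dt,\qquad Y_t=\{j\in Y:w'_j>ts_j\}.$$

Both integrands are monotone and supermodular. They vanish when $X$ or $Y$ is empty, because $S$ and $S'$ are feasible. Adding $j$ to $Y$ raises the first integrand by at most 1, and only for $t<w'_j$. It raises the second by at most $s_j$, and only for $ts_j<w_j'$. This proves property 1.

For a matroid, $G_2(X,Y)$ is the weight added when $X$ is extended greedily by items of $Y$. For a knapsack, it is the weight added by the fractional greedy algorithm. Let $Y^\circ$ be the set added, without the at most one fractional item. ∎

Each $G_a$ is submodular, nonnegative, nonincreasing in $X$ and nondecreasing in $Y$, and $G_a(X,\emptyset)=0$.

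Write $J=J_1+J_2$. To *offer* $(X,Y)$ to a group means to apply property 2. The group then has utility at least

$$w(X)+w'(Y)-J(X,Y)-h. \tag{4}$$

We also need a second operation. Suppose each member keeps $S_i\cap X$ and adds a subset of $S'_i\cap X$, subject to her constraint. Let $w(X)+\Gamma(X)$ be the largest total utility obtainable in this way. For each member this is monotone submodular maximization under one matroid or one knapsack, which has a polynomial-time $1/2$-approximation [7, 13]. So the group can attain $w(X)+\Gamma(X)/2$. We call this *augmenting within $X$*.

## 4 Rounding a balanced fractional solution

**Algorithm for balanced solutions.**

- Form the groups and their draws, and order the groups uniformly at random. Call the last three $C,B,A$, with $A$ last.
- In the *baseline allocation*, each group keeps the part of its first bids outside the sets $U$ of all earlier groups.
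- Let $\Lambda$ be the set of items outside the sets $U$ of the first $M-2$ groups. Return the best of the following three modifications of the baseline.
  - **Augmentation.** Group $A$ augments within $\Lambda\setminus U_B$.
  - **Full exchange.** Make the offers in the table with $Z=I$.
  - **Thin exchange.** Make the offers in the table with $Z=U'_C$.

| Group | $X$ | $Y$ |
|---|---|---|
| $B$ | $\Lambda\setminus(U'_A\cap Z)$ | $(\Lambda\cap U'_A\cap Z)\setminus U_A$ |
| $A$ | $\Lambda\setminus U_B$ | $\Lambda\cap U_B\cap Z$ |

No item is allocated twice. Both groups stay within $\Lambda$. Inside $U_B$, group $A$ uses only items of $U'_A\cap Z$, and $B$ uses only the others. Outside $U_B$, group $A$ uses only items of $U_A$, which $B$ avoids.

**Theorem 7.** *For an $\eta$-balanced solution, the algorithm has expected welfare at least*

$$\big(1-1/e+\kappa\beta-(M^2+1)\eta^{1/3}\big)LP-H.$$

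We keep the groups fixed until the end of the proof, and may assume $V>0$. The expected weight of the baseline is

$$\sum_{t=0}^{M-1}q_tV=(1-1/e)V/\beta. \tag{5}$$

The *gain* of a modification is its expected welfare minus (5).

### 4.1 The cost of an exchange

Let $J,G_a,\Gamma,w',h$ refer to the last group. Let $W_1,\dots,W_{M-1}$ be the sets $U$ of the other groups, in order, and put $L_t=I\setminus(W_1\cup\dots\cup W_t)$.

Given the order, the $W_t$ are independent of each other and of the last group's draws. Since the order is uniform, permuting the $W_t$ preserves the joint distribution. We refer to this as *symmetry*.

Suppose $W$ contains each item with probability $\beta$ and is independent of $(J,X,Y)$, given the order. Then Lemma 3 yields

$$\mathbb EJ(X\setminus W,\ Y\setminus W)\le(1-\beta)\,\mathbb EJ(X,Y). \tag{6}$$

For $k\in\{0,1,2\}$ and $t\le N$, define

$$d_k(t)=\frac{\mathbb EJ(L_{t+k},\ L_t\cap W_{t+1}\cap\dots\cap W_{t+k})}{\beta^kq_tV},\qquad d_k=d_k(N).$$

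By (6) and symmetry, $d_k(t)$ is nonincreasing in $t$. With $L=L_N$ and $R=W_{N+1}\cap W_{N+2}$, define also

$$c=\frac{\mathbb EJ(L\setminus R,\ L\cap R)}{\beta^2q_NV},\qquad c'=\frac{\mathbb EJ(L\setminus W_{N+1},\ L\cap R)}{\beta^2q_NV}.$$

**Lemma 8.** *Let $q=q_{M-2}$. The full exchange gains at least $q\beta V(0.99-2d_1)-2\bar h$. The thin exchange gains at least $q\beta^2V(0.99-c-c')-2\bar h$.*

*Proof.* Let $\zeta=\Pr[j\in Z]$, which is $1$ or $\beta$. We apply (4) to $A$ and $B$. Each is a uniformly random group, and given the order, its offer is independent of its own draws.

In expectation, $B$ gives up first-bid weight $q\beta\zeta V$ and is offered second-bid weight $q\beta\zeta(1-\beta)^2V$. Group $A$ keeps its baseline weight and is offered second-bid weight $q\beta\zeta(1-\beta)V$. The net increase is at least $(1-3\beta)q\beta\zeta V\ge0.99\,q\beta\zeta V$.

To bound the interference, first enlarge the set $Y$ of group $B$ to $\Lambda\cap U'_A\cap Z$. Then apply (6) to the first draws in positions $N+1,\dots,M-2$. For both groups this replaces $\Lambda$ by $L$, with a factor $q/q_N$.

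What remains involves distinct, uniformly random groups. For $B$, the pair $(U'_A,U'_C)$ plays the role of $(W_{N+1},W_{N+2})$. For $A$, the pair $(U_B,U'_C)$ does. So the expected interferences of $B$ and $A$ are each at most $q\beta Vd_1$ in the full exchange. In the thin exchange they are at most $q\beta^2Vc$ and $q\beta^2Vc'$. ∎

**Lemma 9.** *We have $\ d_0+0.97\,(d_1+d_2/2)\le2\ $ and $\ 2c'\le c+d_2$.*

*Proof.* For $\tau\subseteq[N]$, let $Y_\tau$ be the set of items $j$ with $\{t\le N:j\in W_t\}=\tau$. These sets are disjoint. Since $J(L,\cdot)$ is monotone, supermodular and zero at $\emptyset$,

$$\sum_{|\tau|\le2}\mathbb EJ(L,Y_\tau)\le\mathbb EJ(L,I)\le q_N\,\mathbb EJ(I,I)\le2q_NV.$$

The last two steps use Lemma 3 and $J_a(I,I)\le w'(I)$.

By symmetry, a term with $|\tau|=k$ equals $\beta^kq_{N-k}Vd_k(N-k)$, which is at least $\beta^kq_{N-k}Vd_k$. Divide by $q_NV$ and use $\beta/(1-\beta)\ge1/M$. This gives

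$$d_0+\frac NMd_1+\frac{N(N-1)}{2M^2}d_2\le2,$$

and the first claim follows.

For the second claim, supermodularity gives

$$J(L\setminus W_{N+1},L\cap R)+J(L\setminus W_{N+2},L\cap R)\le J(L\setminus R,L\cap R)+J(L_{N+2},L\cap R).$$

The two terms on the left have the same expectation. ∎

### 4.2 When augmentation fails

The bound 2 in Lemma 9 has one unit for the utility and one for the constraint. On its own it is too weak for Lemma 8. We now show that if augmentation fails, then almost one unit of $d_0$ is absent from $c$.

**Lemma 10.** *If $\mathbb E\,\Gamma(L_{M-1})+\bar h\le2\kappa V$, then $c\le d_0-0.96$.*

*Proof.* Condition on the order, on the last group's draws, and on $L$. The $K$ sets $W_g$ with $N<g\le M-1$ remain independent, and expectations are over them until the last step. Write $F_g=L\setminus W_g$ and $F=L_{M-1}=\bigcap_gF_g$.

**Step 1: blocked and free items.** For $a\in\{1,2\}$ and $P\subseteq L$, let

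$$\Psi_{a,g}(P)=\mathbb E\,G_a(F_g,\ P\cap F_g).$$

This function is monotone and submodular, and vanishes at $\emptyset$. As in the principal partition of a submodular function [9], let $P_{a,g}\subseteq L$ minimize $\Psi_{a,g}(P)-\delta w'(P)$, and put $Q_{a,g}=L\setminus P_{a,g}$. Then

$$\Psi_{a,g}(P_{a,g})\le\delta w'(L),\qquad\Psi_{a,g}(Q)\ge\delta w'(Q)\quad\text{for all }Q\subseteq Q_{a,g}. \tag{7}$$

The first inequality follows by comparison with $\emptyset$. The second follows from

$$\Psi_{a,g}(Q)\ge\Psi_{a,g}(P_{a,g}\cup Q)-\Psi_{a,g}(P_{a,g})\ge\delta w'(Q).$$

Informally, $P_{1,g}$ is blocked by the utility and $P_{2,g}$ by the constraint.

**Step 2: few items are free in both senses.** Let $g\ne g'$ and $Q=Q_{1,g}\cap Q_{2,g'}$. We claim that

$$\mathbb E\,\Gamma(F)+h\ge\frac{\delta^4}{64}\,w'(Q). \tag{8}$$

Add the items of $Q\cap F_g$ in a fixed order, and let $y_j$ be the marginal value of $j$ under $G_1(F_g,\cdot)$. Put $y_j=0$ for $j\in Q\setminus F_g$. Then $y$ depends only on $W_g$, and $0\le y_j\le w'_j$. Submodularity gives $G_1(F_g,Y)\ge y(Y)$ for all $Y\subseteq Q\cap F_g$.

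By (7), $\mathbb E\,y(Q)=\Psi_{1,g}(Q)\ge\delta w'(Q)$. Hence the set

$$Q'=\{j\in Q:\ w'_j>0,\ \mathbb Ey_j\ge\delta w'_j/2\}$$

has $w'(Q')\ge\delta w'(Q)/2$. Each $j\in Q'$ satisfies $y_j\ge\delta w_j'/4$ with probability at least $\delta/4$, and this event implies $j\in F_g$. Let

$$Y=\{j\in Q'\cap F:\ y_j\ge\delta w'_j/4\}.$$

Given $W_{g'}$, each item of $Q'\cap F_{g'}$ lies in $Y$ with probability at least $(\delta/4)(1-\beta)^{K-2}\ge\delta/8$. Lemma 3 and (7) give

$$\mathbb E\,G_2(F,Y)\ge\mathbb E\,G_2(F_{g'},Y)\ge\frac\delta8\Psi_{2,g'}(Q')\ge\frac{\delta^3}{16}w'(Q).$$

Apply Lemma 6 to $(F,Y)$ to obtain $Y^\circ$. Then

$$\Gamma(F)\ge G_1(F,Y^\circ)\ge G_1(F_g,Y^\circ)\ge y(Y^\circ)\ge\frac\delta4w'(Y^\circ)\ge\frac\delta4G_2(F,Y)-h.$$

Taking expectations proves (8). Consequently the set $D=\bigcup_{g\ne g'}(Q_{1,g}\cap Q_{2,g'})$ satisfies

$$w'(D)\le64K^2\delta^{-4}\big(\mathbb E\,\Gamma(F)+h\big). \tag{9}$$

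**Step 3: blocked items are cheap to exchange.** Fix $a$ and $g\ne g'$. Put

$$P=P_{a,g}\cap P_{a,g'},\qquad O=L\cap W_g\cap W_{g'},\qquad T=L\setminus O=F_g\cup F_{g'}.$$

Each item of $L$ lies in $O$ with probability $r=\beta^2$. Since $G_a$ is submodular and nonnegative,

$$G_a(T,P\cap T)\le G_a(F_g,P\cap F_g)+G_a(F_{g'},P\cap F_{g'}).$$

By (7), the right side has expectation at most $2\delta w'(L)$. Thus

$$\mathbb EJ_a(T,P\cap T)\ge(1-r)w'(P)-2\delta w'(L). \tag{10}$$

Two applications of supermodularity give

$$J_a(T,O)+J_a(T,P\cap T)\le J_a(T,O\cup P)\le J_a(T,P)+J_a(L,O\cup P)-J_a(L,P).$$

By Lemma 3,

$$\mathbb EJ_a(T,P)\le(1-r)J_a(L,P),\qquad\mathbb EJ_a(L,O\cup P)\le rJ_a(L,L)+(1-r)J_a(L,P).$$

Combine these with (10), and use $J_a(L,P)\le w'(P)$ and $r\le1/2$. We obtain

$$\begin{aligned}\mathbb EJ_a(T,O)&\le rJ_a(L,L)+(1-2r)J_a(L,P)-(1-r)w'(P)+2\delta w'(L)\\&\le r\big(J_a(L,L)-w'(P)\big)+2\delta w'(L).\end{aligned}\tag{11}$$

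**Step 4: averaging.** Let $E_g=(Q_{1,g}\cap Q_{2,g})\setminus D$. These sets are pairwise disjoint, by the definition of $D$.

An item of $L$ that lies in neither $P_{1,g}\cap P_{1,g'}$ nor $P_{2,g}\cap P_{2,g'}$ belongs to $D\cup E_g\cup E_{g'}$. Averaged over pairs $g\ne g'$, the weight of such items is at most $w'(D)+2w'(L)/K$.

Sum (11) over $a$ and average over the pairs. Since $2/K+4\delta/\beta^2=0.03$,

$$\operatorname*{avg}_{g\ne g'}\frac{\mathbb EJ(T,O)}{\beta^2}\le J(L,L)-0.97\,w'(L)+w'(D).$$

Now remove the conditioning and divide by $q_NV$. By symmetry the left side becomes $c$. Using (9) and the hypothesis,

$$c\le d_0-0.97(1-\beta)+\frac{128K^2\kappa}{\delta^4q_N}\le d_0-0.969+0.004\le d_0-0.96.\qquad∎$$

### 4.3 Completing the proofs

*Proof of Theorem 7.* If the hypothesis of Lemma 10 fails, augmentation gains at least $\frac12\mathbb E\,\Gamma(L_{M-1})\ge\kappa V-\bar h$.

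Otherwise Lemmas 9 and 10 give $c+0.97(d_1+d_2/2)\le1.04$, and so $c+d_1+d_2/2\le1.08$. Lemma 9 also gives $c+c'\le\frac32(c+d_2/2)$. Therefore

$$\min\{2d_1,\ c+c'\}\le\frac37\cdot2d_1+\frac47(c+c')\le\frac67\cdot1.08<0.93.$$

By Lemma 8, one of the two exchanges gains at least $0.06\beta^2V/e-2\bar h\ge\kappa V-2\bar h$.

In either case, (3) and (5) show that the expected welfare, given the groups, is at least

$$(1-1/e+\kappa\beta)\frac{LP'}{1+\gamma}-\frac{2H}M.$$

Average over the groups and apply (2). ∎

*Proof of Theorem 1.* Let $\theta=\kappa\beta/2$ and $\epsilon_1=\theta^4/(4\cdot10^6)$. Choose a constant $\eta\in(0,\theta/40]$ with $(M^2+1)\eta^{1/3}\le\epsilon_1/4$. Then also $4\eta\le\epsilon_1/4$.

By Lemma 4, either we obtain the ratio $1-1/e+\eta^3/(2e)$, or we pass to an $\eta$-balanced solution and lose a factor $1-\eta$. For that solution, use Lemma 5 if $H\ge\theta LP$, and Theorem 7 otherwise. Both give a ratio of at least $1-1/e+3\epsilon_1/4$. Relative to the original solution, the ratio is at least $1-1/e+\epsilon_1/2$. So the theorem holds with

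$$\epsilon=\tfrac12\min\{\epsilon_1/2,\ \eta^3/(2e)\},$$

where the factor $\frac12$ leaves room for sampling with finite precision.

The algorithm uses only sampling, Fair Contention Resolution, greedy selection and the algorithms of [7, 13]. The function $J_1$ and the sets $P_{a,g}$ occur only in the analysis. The running time is therefore polynomial. ∎
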